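# On the accuracy at which regular networks outperform irregular ones in learning to coordinate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Teams of boundedly rational agents often have to agree on a binary decision over a network with a limited number of links. Zhang and Vasconcelos stated that, under Log Linear Learning, every regular network coordinates with higher probability than every irregular network with the same numbers of nodes and links. We show that this ranking is false in general, and we determine how small the failure probability must be for it to hold. Consider connected networks with an even number $N\to\infty$ of agents and a fixed normalized task difficulty $t\in[0,1]\setminus\{1/2\}$, and let $\alpha=\max\{t,1-t\}$. The critical failure probability is asymptotic to $\sqrt{12\alpha^3/\log N}$ if $\alpha\ge 3/4$. It has the order of an explicit negative power of $N$ if $17/31<\alpha<3/4$. It is zero if $\alpha\le 17/31$, so that no level of rationality restores the ranking. We also find the critical rationality for every fixed degree $d\ge3$ and for degrees that tend to infinity below $N/2$.

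## I. Introduction

A designer who connects a team of imperfect decision makers would like a simple rule for placing the available links. The most natural rule is to give every agent the same number of neighbors. However, many networks satisfy this rule, and they do not perform equally well. The rule is sufficient only if even a poorly chosen regular network does better than every irregular one.

Log Linear Learning (LLL) [1], [2] is a standard model of noisy decisions in network coordination games. Montanari and Saberi [3] related its convergence time to the cuts of the network, and Young [4] showed that small, tightly knit groups speed up the spread of a new action. Similar groups appear below as a source of errors in the steady state.

The trade-off between connectivity and bounded rationality was studied for regular networks in [5]. Zhang and Vasconcelos [6, Theorem 3] then stated that every regular network has a strictly larger steady-state probability of success than every irregular network with the same numbers of nodes and edges. We call this statement *the ranking*. Its proof has a gap, described in Remark 1. Wang, Akyol and Vasconcelos [7] later obtained the optimality of regular networks for small rationality by a Taylor expansion, and argued for it in large networks by a Gaussian approximation. Those arguments do not settle the ranking in the regime where coordination succeeds with high probability.

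In this paper, we construct counterexamples to the ranking and prove matching lower bounds. We consider connected networks with a large even number of agents, and a fixed normalized difficulty other than $1/2$. Theorems 1 and 2 locate the rationality above which the ranking holds, for fixed degrees $d\ge3$ and for growing degrees $d<N/2$. Theorem 3 treats all degrees together and locates the failure probability below which it holds. There are three phases, governed by dense networks, then by networks of degree three or five, and finally by networks with bridges that violate the ranking at arbitrarily high accuracy.

The proofs compare the cost of one misplaced link with the cost of the short cycles and small cuts that a regular network may contain. We use the loop series of Chertkov and Chernyak [8], whose positivity for attractive models was studied in [9], and Ruozzi's Bethe lower bound [10].

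## II. Problem setup

### A. Coordination games and Log Linear Learning

A *network* is a connected simple graph $\mathcal G=([N],\mathcal E)$. Agent $i$ has neighborhood $\mathcal N_i$ and degree $d_i$. Following [6], it plays $a_i\in\{0,1\}$ and receives $a_i(\sum_{j\in\mathcal N_i}a_j-td_i)$, where $t=\theta/N$ is the normalized task difficulty. The game has potential
$$\Phi(a)=\sum_{ij\in\mathcal E}a_ia_j-t\sum_i d_ia_i .$$
Under LLL with rationality $\beta>0$, the stationary probability of $a$ is proportional to $e^{\beta\Phi(a)}$.

Fix $t\in[0,1]\setminus\{1/2\}$. The maximizer $a^\star$ of $\Phi$ is the all-ones profile if $t<1/2$, and the all-zeros profile otherwise. Let $\mu_{\mathcal G}(\beta)$ be its stationary probability, and let $Z_{\mathcal G}=1/\mu_{\mathcal G}$. Define
$$\alpha=\max\{t,1-t\},\qquad \kappa=2-\frac1\alpha\in(0,1],\qquad x=e^{-\alpha\beta},$$
so that $e^\beta=x^{\kappa-2}$. For $S\subseteq[N]$, let $m(S)$ count the edges inside $S$, and let $\partial(S)$ count the edges leaving $S$.

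**Proposition 1.** For every network,
$$Z_{\mathcal G}=\sum_{S\subseteq[N]}e^{\beta m(S)}\prod_{i\in S}x^{d_i}=\sum_{S\subseteq[N]}x^{\partial(S)+\kappa m(S)}.\tag{1}$$

*Proof.* If $a$ differs from $a^\star$ exactly on $S$, then $\Phi(a)-\Phi(a^\star)=m(S)-\alpha\sum_{i\in S}d_i$. Moreover, $\sum_{i\in S}d_i=\partial(S)+2m(S)$. ∎

Thus $\mu_{\mathcal G}$ increases continuously and strictly to $1$. As in [6], let $\beta^{\min}_{\mathcal G}(\delta)$ be the least rationality at which $\mu_{\mathcal G}\ge1-\delta$.

### B. Reversals

**Definition 1.** A *reversal of degree $d$* consists of a $d$-regular network $\mathcal R$, an irregular network $\mathcal I$ with the same numbers of nodes and edges, and a rationality $\beta>0$ such that $\mu_{\mathcal I}(\beta)\ge\mu_{\mathcal R}(\beta)$. Its *failure probability* is $1-\mu_{\mathcal R}(\beta)$.

The *critical rationality* $\beta^\star_{N,d}$ is the supremum of $\beta$ over reversals of degree $d$ on $N$ nodes. The *critical failure probability* $\delta^\star_N$ is the infimum of the failure probability over all reversals on $N$ nodes.

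By monotonicity, $\delta^\star_N$ is the largest number such that $\beta^{\min}_{\mathcal R}(\delta)<\beta^{\min}_{\mathcal I}(\delta)$ for all such pairs and all $0<\delta<\delta^\star_N$. In our theorems $N$ is even, so that regular networks of every degree $2\le d<N$ exist. All the reversals that we construct are strict.

**Remark 1 (The gap).** The proof in [6] asserts that, of two vectors with the same sum, the one with smaller variance has the smaller value of $\sum_i e^{\beta y_i}$. The vectors $(2,-1,-1)$ and $(3/2,3/2,-3)$ violate this for large $\beta$.

## III. The costs of irregularity and of cycles

In this section, $\mathcal G$ has $Nd/2$ edges for an integer $d\ge2$. Let $T(\mathcal G)$ be its number of triangles, and define its *irregularity* by
$$k(\mathcal G)=\tfrac12\sum_i|d_i-d|.$$
This is an integer. It equals $1$ exactly when one node has degree $d-1$, one has degree $d+1$, and all others have degree $d$. Put
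$$q=x^d,\quad \ell=\log(1/q),\quad \varepsilon=e^\beta-1,\quad P=x^{d-1}(1-x)^2,\quad \tau=\tfrac16Nd^2(q\varepsilon)^3.$$
We will see that $P$ is the cost of one misplaced link and that $(q\varepsilon)^3$ is the cost of one triangle.

Estimates in this section hold as $q\to0$, uniformly in $N$ and $\mathcal G$. They may depend on $t$. They are uniform in $d$ unless $d$ is declared fixed.

### A. A common reference value

We have
$$\beta\le\varepsilon\le\beta x^{\kappa-2},\qquad \alpha\beta x\le1-x\le\alpha\beta,\qquad \ell\le d\beta\le2\ell.\tag{2}$$
Hence $dq\varepsilon\le2\ell q^{\kappa/2}\to0$. For $d\ge3$ we also have
$$z:=d\varepsilon x^{d-1}\le2\ell q^{\kappa/3}\to0.\tag{3}$$
Furthermore, (2) and $\ell=\alpha\beta d$ give
$$\frac{\tau}{P}=\vartheta\,\frac{Ndq^2\ell}{6\alpha^3},\qquad x\le\vartheta\le x^{-7}.\tag{4}$$
In particular, $\tau/P=Ndq^{2+o(1)}$ when $d\to\infty$.

For small $q$, the intermediate value theorem gives a solution $r\in(0,2q)$ of
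$$r=(1-r)q(1+\varepsilon r)^{d-1}.$$
Fix one, and define
$$X=x(1+\varepsilon r),\qquad Q=X^d,\qquad u=\frac{1-r}{1+\varepsilon r},\qquad B=\frac{(1+Q)^N}{(1+\varepsilon r^2)^{Nd/2}}.$$
Then $r=Qu$, $X\sim x$, $Q\sim q$ and $u\to1$. Also $1-X\sim1-x$, because $x\varepsilon r/(1-x)\le4q^{\kappa/2}$. Since $P\le\sqrt q\to0$, it follows that
$$P':=\log\frac{(1+Q/X)(1+QX)}{(1+Q)^2}=\log\Big(1+\frac{Q(1-X)^2}{X(1+Q)^2}\Big)\sim P.\tag{5}$$
The reference value $B$ is the same for all networks under comparison, and $\log B\le NQ$.

The next identity is the loop series of [8], taken at the fixed point of the $d$-regular tree.

**Lemma 1.** Let $Q_i=X^{d_i}$. For $F\subseteq\mathcal E$, let $f_i$ be the degree of $i$ in $F$, and put
$$W(F)=\varepsilon^{|F|}\prod_i\omega_i(f_i),\qquad \omega_i(f)=u^f\,\frac{Q_i+(-Q)^f}{1+Q_i}.$$
Then
$$\frac{Z_{\mathcal G}}B=\prod_i\frac{1+Q_i}{1+Q}\ \sum_{F\subseteq\mathcal E}W(F).\tag{6}$$

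*Proof.* Let $\eta\in\{0,1\}^N$ be the indicator of $S$ in (1). Set $\xi_i=-r$ if $\eta_i=0$, and $\xi_i=u$ if $\eta_i=1$. Checking the four cases gives
$$e^{\beta\eta_i\eta_j}=\frac{(1+\varepsilon r)^{\eta_i+\eta_j}}{1+\varepsilon r^2}\,(1+\varepsilon\xi_i\xi_j).$$
Therefore
$$Z_{\mathcal G}=(1+\varepsilon r^2)^{-Nd/2}\sum_\eta\prod_iQ_i^{\eta_i}\prod_{ij\in\mathcal E}(1+\varepsilon\xi_i\xi_j).\tag{7}$$
Expand the last product, sum over each $\eta_i$, and use $r=Qu$. ∎

We always have $\omega_i(0)=1$. At a node of degree $d$,
$$\omega_i(1)=0,\qquad 0\le\omega_i(f)\le Q\ \ (f\ge2),\qquad \omega_i(f)\sim q\ \ (f\ge2\text{ fixed}).\tag{8}$$
In particular, all terms of (6) are nonnegative for a regular network.

### B. The cost of irregularity

For irregular networks, the terms of (6) can have either sign. We use instead the pairwise case of the main theorem of [10]. Below, $H$ and $D$ denote binary entropy and binary relative entropy.

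**Lemma 2 (Ruozzi).** Let $Q_i>0$, and let $K:\{0,1\}^2\to(0,\infty)$ be symmetric with $K(0,0)K(1,1)\ge K(0,1)^2$. Let $\nu_i$ be the Bernoulli law with mean $p_i$. For each edge, let $\nu_{ij}$ be a law with marginals $\nu_i$ and $\nu_j$. Then
$$\log\sum_\eta\prod_iQ_i^{\eta_i}\prod_{ij\in\mathcal E}K(\eta_i,\eta_j)\ge\sum_i\big[p_i\log Q_i+H(p_i)\big]+\sum_{ij\in\mathcal E}\mathbf E_{\nu_{ij}}\log\frac{K\nu_i\nu_j}{\nu_{ij}}.$$

**Lemma 3.** If $d\ge3$, then $\log(Z_{\mathcal G}/B)\ge(1-o(1))\,k(\mathcal G)P$.

*Proof.* Let $p=Q/(1+Q)=r/(r+u)$ and $L=\log(1/X)>0$. The edge factor in (7) is
$$K=1+\hat\varepsilon(\eta_i-p)(\eta_j-p),\qquad \hat\varepsilon=\varepsilon(r+u)^2\le\varepsilon.$$
It satisfies the hypothesis of Lemma 2, since $K(0,0)K(1,1)/K(0,1)^2=e^\beta$.

Take means $p_i=p+y_i$ such that $\bar p:=\max\{p,p_1,\dots,p_N\}$ satisfies $\varepsilon\bar p\le1/2$. On the edge $ij$, take
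$$\nu_{ij}=\nu_i\nu_jK',\qquad K'=1+\hat\varepsilon(\eta_i-p_i)(\eta_j-p_j).$$
This law has the required marginals, and $K,K'\ge1/2$. Note that
$$K-K'=\hat\varepsilon\big[y_i(\eta_j-p_j)+y_j(\eta_i-p_i)+y_iy_j\big].$$
With expectations under $\nu_i\nu_j$, the inequality $\log w\ge1-1/w$ gives
$$\mathbf E\Big[K'\log\frac K{K'}\Big]\ge\mathbf E[K-K']-\mathbf E\frac{(K-K')^2}{K}\ge\hat\varepsilon y_iy_j-3\varepsilon^2\bar p\,(y_i^2+y_j^2).$$
For the node terms,
$$p_i\log Q_i+H(p_i)=\log(1+Q)-D(p_i\|p)+(d-d_i)p_iL.$$
Since $\sum_i(d-d_i)=0$, we obtain, for every $d\ge2$,
$$\log\frac{Z_{\mathcal G}}B\ge\sum_i\big[(d-d_i)y_iL-D(p_i\|p)\big]+\hat\varepsilon\sum_{ij\in\mathcal E}y_iy_j-3\varepsilon^2\bar p\sum_id_iy_i^2.\tag{9}$$

Now let $d\ge3$ and $k=k(\mathcal G)$. Choose the odds $p_i/(1-p_i)$ to be $Q/X$, $Q$ or $QX$, according as $d_i<d$, $d_i=d$ or $d_i>d$. Then $\varepsilon\bar p=O(z)$, so (9) applies. The $i$-th term of its first sum is at least $|d-d_i|\,[\,|y_i|L-D(p_i\|p)]$. The bracket equals
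$$\log\frac{1+Q/X}{1+Q}-pL\quad\text{if }d_i<d,\qquad \log\frac{1+QX}{1+Q}+pL\quad\text{if }d_i>d.$$
Hence the first sum is at least $kP'$.

The positive $y_i$ are at most $Q(1-X)/X$, and the negative ones are at least $-Q(1-X)$. At most $kd$ edges have $y_iy_j<0$, so the second term of (9) is at least $-O(kd\varepsilon qP)$, and hence at least $-O(kzP)$.

Finally, the nodes with $y_i\ne0$ have total degree at most $3kd$. Since $y_i^2=O(x^{d-1}P)$ and $\bar p=O(x^{d-1})$, the last term is $O(kz^2P)$. The result follows from (3) and (5). ∎

### C. The cost of cycles

Three subgraphs turn out to be extremal. Two are the triangle and $K_{d+1}$ minus an edge. The third exists for odd $d$. It is obtained from $K_{d+2}$ by deleting a two-edge path and a perfect matching on the other $d-1$ nodes. This is the smallest *balloon* in the sense of [11]: one node has degree $d-1$ and the others have degree $d$, so it attaches to a regular network by a bridge.

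For $d\ge3$, the least of their three exponents in (1) is
$$c_d=\min\Big\{3(d-2)+3\kappa,\ \ 2+\kappa\frac{(d-1)(d+2)}2,\ \ 1+\kappa\frac{d^2+2d-1}2\Big\},\tag{10}$$
where the last entry is omitted for even $d$.

**Lemma 4.** In a $d$-regular network with $d\ge3$, every set with $3\le|S|<N$ satisfies $\partial(S)+\kappa m(S)\ge c_d$.

*Proof.* Put $s=|S|$ and $\sigma=2-\kappa$. The exponent equals $ds-\sigma m(S)$.

If $s\le d$, it is at least $h(s)=ds-\sigma\binom s2$. By concavity, $h(s)\ge\min\{h(3),h(d)\}$, and $h(3)$ is the first entry of (10). For $d\ge4$, the differences between $h(d)$ and the first two entries are
$$(d-3)\big(d-\sigma(d+2)/2\big)\qquad\text{and}\qquad \sigma(d-1)-d.$$
One of these is nonnegative, because $d/(d-1)\le2d/(d+2)$.

If $s\ge d+1$, write the exponent as $(1-\kappa/2)\partial(S)+\kappa ds/2$. By connectivity, $\partial(S)\ge1$. When $\partial(S)\ge2$, the exponent is at least the second entry. When $\partial(S)=1$, both $d$ and $s$ are odd. Then $s\ge d+2$, and the exponent is at least the third entry. ∎

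**Lemma 5.** Let $d\ge3$, $k=k(\mathcal G)\le1$ and $s_0=\lceil15/\kappa\rceil$.

(a) If $d$ is fixed, $k=0$ and $N\ge s_0$, then $\log(Z_{\mathcal G}/B)=O(Nx^{c_d})$.

(b) If $k=1$ and $\mathcal G$ has girth at least $s_0$, then $\log(Z_{\mathcal G}/B)\le(1+o(1))P+O(Nq^4)$.

(c) If $d\to\infty$, then
$$\log(Z_{\mathcal G}/B)\le kP+T(\mathcal G)(q\varepsilon)^3+o(P+\tau).$$
This holds with equality if also $\tau\to0$.

*Proof.* By (6), $\log(Z_{\mathcal G}/B)=kP'+\log\Xi$, where $\Xi=\sum_FW(F)$. Let $\Sigma$ and $\Sigma'$ be the sums of $|W(F)|$ and of $W(F)$ over nonempty connected $F$. Since $W$ is multiplicative over components,
$$|\Xi-1-\Sigma'|\le e^\Sigma-1-\Sigma.$$
Thus $\log\Xi\le\Sigma$, and $\log\Xi=\Sigma'+O(\Sigma^2)$ if $\Sigma\to0$.

*Trees.* By (8), a tree has zero weight unless $k=1$ and the tree is a path between the two exceptional nodes. The product of the two end factors has modulus at most $Q^2(1-X)^2/X\sim qP$. There are at most $d^j$ such paths with $j$ internal nodes. Their total contribution to $\Sigma$ is
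$$O\Big(qP\varepsilon\sum_{j\ge0}(dQ\varepsilon)^j\Big)=o(P).$$

*Subgraphs with a cycle.* Let $\Sigma_s$ be the contribution of the connected $F$ that contain a cycle and span $s$ nodes. The node factors of such an $F$ have product at most $AQ^s$ in modulus, where $A=1$ if $k=0$ and $A=4/x$ if $k=1$.

If $F$ spans $S$, it contains a set $U$ of $s$ edges consisting of a spanning tree of $S$ and one more edge. With $\rho=1-e^{-\beta}\le\min\{1,\beta\}$, the sum of $\varepsilon^{|F|}$ over all edge sets inside $S$ that contain $U$ is $\rho^se^{\beta m(S)}$.

A breadth-first encoding shows that $\mathcal G$ has at most $N\binom{s(d+1)}{s-1}\le N(e(d+1))^{s-1}$ subtrees on $s$ nodes. There are at most $s^2$ choices for the extra edge. Hence, for an absolute constant $C$,
$$\Sigma_s\le A\,\frac Nd\,(Cd\rho)^sM_s,\qquad M_s=\max_{|S|=s}q^se^{\beta m(S)}.\tag{11}$$
Since $m(S)\le(ds+1)/2$, we have $M_s\le q^{\kappa s/2}/x$. Also $d\rho\le2\ell$. For small $q$ this gives $\Sigma_s\le4x^{-2}(N/d)q^{\kappa s/3}$, and therefore
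$$\sum_{s\ge s_0}\Sigma_s=O(Nq^4/d).\tag{12}$$
Part (b) follows.

For (a), Lemma 4 gives $M_s\le x^{c_d}$ when $3\le s<s_0$. Apply (11) with $\rho\le1$, and apply (12) with $c_d<3d$. Note also that $\Xi\ge1$.

For (c), we have $x=q^{o(1)}$, so (11) gives $\Sigma_s\le(N/d)q^{4-o(1)}$ for $4\le s<s_0$. By (2), $\tau\ge Nq^3/(6d)$. Thus $\sum_{s\ge4}\Sigma_s=o(\tau)$.

It remains to count triangles. Each of the $O(Nd^2)$ triangles that avoid the exceptional nodes has weight $(1+o(1))(q\varepsilon)^3$. The other $O(d^2)$ triangles produce an error of $O(\tau/(Nx))$. If $x\ge1/2$, this is $o(\tau)$. If $x<1/2$, then $q<2^{-d}$, and (4) bounds the error by $Pdq^{2+o(1)}=o(P)$. Hence both $\Sigma$ and $\Sigma'$ equal $T(\mathcal G)(q\varepsilon)^3+o(P+\tau)$, which proves (c). ∎

## IV. The critical rationality

### A. Two constructions

*Rings.* Take two or more disjoint $d$-regular networks. From the $j$-th, delete an edge $v_jw_j$ that lies on a cycle. Then add the edges $w_jv_{j+1}$, with indices taken cyclically. The result is a connected $d$-regular graph.

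Given a $d$-regular network $\mathcal H$ on $n\le N-d-1$ nodes, an *$\mathcal H$-ring* on $N$ nodes uses $\lfloor(N-d-1)/n\rfloor$ copies of $\mathcal H$ and one connected $d$-regular circulant on the remaining $n'$ nodes. This circulant exists because $n'\ge d+1$ and $n'd$ is even.

*Moving one link.* In a $d$-regular network, delete an edge $wv$ that lies on a cycle, and join $w$ to a node $v'$ that was not its neighbor. The result is connected and has irregularity $1$.

### B. Fixed degree

Put $g_d=c_d-(d-1)$.

**Theorem 1.** Fix $t\in[0,1]\setminus\{1/2\}$ and $d\ge3$, and let $N$ be even and sufficiently large. If $g_d\le0$, then $\beta^\star_{N,d}=\infty$. If $g_d>0$, then
$$\beta^\star_{N,d}=\frac{\log N}{\alpha g_d}+O(1).$$

*Proof.* In a reversal with small $x$, Lemmas 3 and 5(a) give $x^{d-1}=O(Nx^{c_d})$. Thus there is a constant $b>0$ such that every reversal satisfies
$$Nx^{g_d}\ge b,\tag{13}$$
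the inequality being trivial when $x$ is bounded away from zero. This proves the upper bound.

For the construction, suppose first that one of the first two entries attains the minimum in (10). Then let $\mathcal R$ be a $K_{d+1}$-ring. Otherwise, let $\mathcal H$ consist of two balloons joined by a bridge, and form an $\mathcal H$-ring by deleting an edge of the second balloon in each copy.

In either case, $\mathcal R$ contains $\Omega(N)$ copies of the minimizing subgraph. By (8), the edge set of each copy has weight $(1+o(1))x^{c_d}$. All other terms of (6) are nonnegative. So, for a constant $b'>0$ and small $x$,
$$Z_{\mathcal R}/B\ge1+b'Nx^{c_d}.\tag{14}$$

For all large even $N$ there is a connected $d$-regular graph of girth at least $s_0$. Indeed, a random $d$-regular graph has this girth with probability bounded away from zero, and it is connected with probability tending to one [12]. Obtain $\mathcal I$ from such a graph by moving one link, with $v'$ at distance at least $s_0$ from $w$. The girth remains at least $s_0$, so Lemma 5(b) gives
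$$\log(Z_{\mathcal I}/B)\le(1+o(1))x^{d-1}+O(Nx^{4d}).\tag{15}$$

If $g_d>0$, choose $\beta$ so that $b'Nx^{g_d}=2$. Then $x\to0$ and $Nx^{4d}=o(x^{d-1})$, so (14) and (15) give $Z_{\mathcal R}>Z_{\mathcal I}$. If $g_d\le0$, fix a large $N$ with $b'N\ge2$. The same two inequalities give $Z_{\mathcal R}>Z_{\mathcal I}$ for all sufficiently large $\beta$. ∎

The loss from choosing the wrong regular network can be a constant factor in the required rationality.

**Corollary 1.** Fix $t$ and $d$ as in Theorem 1, and fix $\delta\in(0,1)$. Let $\mathcal R$ range over $d$-regular networks on $N$ nodes, and let $\mathcal I$ range over irregular networks with the same numbers of nodes and edges. As $N\to\infty$ through even values,
$$\max_{\mathcal R,\mathcal I}\ \frac{\beta^{\min}_{\mathcal R}(\delta)}{\beta^{\min}_{\mathcal I}(\delta)}\longrightarrow\max\Big\{1,\frac d{c_d}\Big\}.$$

*Proof.* By (1) and convexity, $Z_{\mathcal I}\ge1+\sum_ix^{d_i}\ge1+Nx^d$. Hence $\alpha\beta^{\min}_{\mathcal I}(\delta)\ge(\log N)/d-O(1)$. The network in (15) attains this bound, since $\log B\le NQ$.

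Put $c=\min\{d,c_d\}$. Lemma 5(a) gives $\log Z_{\mathcal R}=O(Nx^c)$ for every $\mathcal R$. For the ring, (1) gives $Z_{\mathcal R}\ge1+\Omega(Nx^c)$. Thus the largest value of $\alpha\beta^{\min}_{\mathcal R}(\delta)$ is $(\log N)/c+O(1)$. ∎

For odd $d$, this factor approaches $d$ as $t\to1/2$.

### C. Growing degree

For $3\le d<N/2$, let $\mathcal R_{N,d}$ be a $K_{d+1}$-ring. To define its competitor, take two copies of $\mathbb Z_{N/2}$ and join node $i$ of the first to nodes $i,\dots,i+d-1$ of the second. Move one link, with $v'$ on the same side as $v$, and call the result $\mathcal I_{N,d}$. It is bipartite, so it has no triangles.

If $d\to\infty$, $q\to0$ and $\tau\to0$, then Lemma 5(c) gives
$$\log\frac{Z_{\mathcal R_{N,d}}}{Z_{\mathcal I_{N,d}}}=T(\mathcal R_{N,d})(q\varepsilon)^3-P+o(P+\tau).\tag{16}$$

**Theorem 2.** Fix $t\in[0,1]\setminus\{1/2\}$. If $N$ is even, $d\to\infty$ and $d<N/2$, then
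$$\beta^\star_{N,d}\sim\frac{\log(Nd)}{2\alpha d}.$$

*Proof.* Fix $\gamma>0$. If $\beta\ge(1+\gamma)\log(Nd)/(2\alpha d)$, then $q\le(Nd)^{-(1+\gamma)/2}$, and (4) gives $\tau=o(P)$. Every $d$-regular network has at most $Nd^2/6$ triangles. Hence $\log(Z_{\mathcal R}/B)\le o(P)$ by Lemma 5(c), and Lemma 3 excludes a reversal.

Conversely, by (4) and continuity, there is a $q\in[(Nd)^{-1},(Nd)^{-1/4}]$ at which $\tau=4P$. It satisfies $q=(Nd)^{-1/2+o(1)}$, and $\tau\to0$. The ring contains at least $N/(3(d+1))$ copies of $K_{d+1}$ minus an edge. Therefore
$$T(\mathcal R_{N,d})(q\varepsilon)^3\ge(1/3-o(1))\tau=(4/3-o(1))P,$$
and (16) gives a reversal. ∎

## V. The critical failure probability

We now consider all degrees together. When $g_d>0$, define
$$\zeta_d=\min\Big\{\frac d{g_d}-1,\ \frac{d-1}{g_d}\Big\}.$$
From (10),
$$g_3=\min\{1+3\kappa,\,7\kappa-1\},\qquad g_4=\min\{3+3\kappa,\,9\kappa-1\},$$
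$$g_5=\min\{5+3\kappa,\,14\kappa-2,\,17\kappa-3\}.$$
The next lemma shows that degrees three and five dominate all other fixed degrees.

**Lemma 6.** If $\kappa>3/17$, then $g_d>0$ and $\zeta_d\le\zeta:=\max\{\zeta_3,\zeta_5\}$ for every $d\ge3$. Moreover, $\zeta>0$ if and only if $\kappa<2/3$.

*Proof.* Clearly $g_3,g_4,g_5>0$. The entries of (10), divided by $d-1$, are
$$3-\frac{3(1-\kappa)}{d-1},\qquad \frac2{d-1}+\frac{\kappa(d+2)}2,\qquad \frac{1+\kappa}{d-1}+\frac{\kappa(d+3)}2.$$
The first is nondecreasing in $d$. For $\kappa>3/17$, the second increases on $d\ge6$, and the third increases on odd $d\ge5$. At $d=6$, the second satisfies
$$\frac25+4\kappa>\frac13\cdot\frac{2+14\kappa}4+\frac23\cdot\frac{1+17\kappa}4\ge\frac{c_5}4.$$
Thus $g_d/(d-1)\ge g_5/4>0$ for all $d\ge5$. This also gives $g_d/d\ge g_5/5$, so $\zeta_d\le\zeta_5$.

Comparing entries gives $g_4/4\ge g_3/3$, which proves $\zeta_4\le\zeta_3$ if $g_3\ge1$. If $g_3<1$, then $\kappa<2/7$, and
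$$\zeta_4\le\frac3{9\kappa-1}\le\frac2{7\kappa-1}=\zeta_3.$$

Finally, $\zeta_d>0$ exactly when $g_d<d$. For $d=3$ this means $\kappa<2/3$, and for $d=5$ it means $\kappa<1/2$. ∎

The values $\kappa=3/17$ and $\kappa=2/3$ correspond to $\alpha=17/31$ and $\alpha=3/4$. We can now prove the main result.

**Theorem 3.** Fix $t\in[0,1]\setminus\{1/2\}$, and let $N\to\infty$ through even values.

(i) If $\alpha\ge3/4$, then $\displaystyle\delta^\star_N\sim\sqrt{\frac{12\alpha^3}{\log N}}$.

(ii) If $17/31<\alpha<3/4$, then $\delta^\star_N=\Theta(N^{-\zeta})$, where $\zeta=\max\{\zeta_3,\zeta_5\}>0$.

(iii) If $\alpha\le17/31$, then $\delta^\star_N=0$ for all sufficiently large $N$.

*Proof.* In case (iii), $g_5\le0$. The pair constructed in Theorem 1 gives a reversal for all large $\beta$, so $\delta^\star_N=0$.

Assume from now on that $\kappa>3/17$. Put
$$\lambda=Nq,\qquad Y=\frac{\lambda^2\log N}{12\alpha^3}.$$
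Whenever $\ell\sim\log N$ and $\beta\to0$, equation (4) becomes
$$\frac\tau P\sim\frac{2d}N\,Y.\tag{17}$$

*Lower bounds.* Consider any sequence of reversals with $N\to\infty$ and failure probability $\delta\to0$. By (1), $\lambda\le Z_{\mathcal R}-1=\delta/(1-\delta)$. In particular, $q\to0$. After passing to a subsequence, one of three cases holds.

- **Case 1: $d=2$.** Here $\mathcal R$ is a cycle. By (6) and (8),
$$\log(Z_{\mathcal R}/B)\le(\varepsilon Q)^N\le(2x^\kappa)^N=o(q).$$
The network $\mathcal I$ has a leaf. Apply (9) with $p_i=2p$ at this leaf and $p_i=p$ elsewhere. This gives
$$\log(Z_{\mathcal I}/B)\ge pL-D(2p\|p)-6\varepsilon^2p^3.$$
Since $L\to\infty$, $D(2p\|p)=O(p)$ and $\varepsilon p\to0$, the right side eventually exceeds $p\sim q$. So this case cannot occur.

- **Case 2: $d\ge3$ is fixed.** We have $Z_{\mathcal R}\ge1+Nx^d$. Since $\mathcal I$ has a node of degree at most $d-1$, we also have $Z_{\mathcal R}\ge Z_{\mathcal I}\ge1+x^{d-1}$. With (13), these give $\delta=\Omega(N^{-\zeta_d})$. By Lemma 6, $\delta=\Omega(N^{-\zeta})$.

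- **Case 3: $d\to\infty$.** Lemmas 3 and 5(c) give
$$\tau/P\ge(1-o(1))\,k(\mathcal I).\tag{18}$$
By (4), $Nd\ge q^{-2+o(1)}$. Since $d<N\le1/q$, both $d$ and $N$ equal $q^{-1+o(1)}$. Thus $\ell\sim\log N$ and $\beta\le2\ell/d\to0$, so (17) applies.

  Suppose that $Y\le1-\gamma$ along a subsequence, for some $\gamma>0$. Then eventually $\tau/P\le2-\gamma$. Hence $\tau\to0$, and (18) forces $k(\mathcal I)=1$. Counting common neighbors, as in [13], gives
$$3T(\mathcal I)\ge\sum_{ij\in\mathcal E(\mathcal I)}(d_i+d_j-N)=\sum_id_i^2-\frac{N^2d}2\ge Nd^2-\frac{N^2d}2.$$
Together with $T(\mathcal I)\ge0$ and $T(\mathcal R)\le Nd^2/6$, this yields
$$T(\mathcal R)-T(\mathcal I)\le\frac{Nd}6\min\{d,N-d\}\le\frac{N^2d}{12}.$$
Apply the equality in Lemma 5(c) to both networks:
$$\log\frac{Z_{\mathcal R}}{Z_{\mathcal I}}\le\frac N{2d}\,\tau-P+o(P)=(Y-1+o(1))P<0.$$
This contradicts the reversal. Therefore $\liminf Y\ge1$, and $\delta\ge(1-o(1))\sqrt{12\alpha^3/\log N}$.

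If the lower bound in (i) or (ii) failed, there would be a sequence of reversals with $\delta\to0$ witnessing the failure. In (i), $\zeta\le0$ excludes Case 2, and Case 3 gives the claimed bound. In (ii), neither case allows $\delta=o(N^{-\zeta})$. This proves both lower bounds.

*Upper bound in (ii).* Choose $d\in\{3,5\}$ with $\zeta_d=\zeta$, and take the reversal of Theorem 1 with $b'Nx^{g_d}=2$. By Lemma 5(a), its failure probability is at most
$$\log Z_{\mathcal R}\le NQ+O(Nx^{c_d})=O(Nx^d+x^{d-1})=O(N^{-\zeta}).$$

*Upper bound in (i).* Take $d=N/2-1$. Then $\mathcal R_{N,d}$ is a ring of two cliques, and $T(\mathcal R_{N,d})\sim Nd^2/6$. Suppose that $Y\ge1+\gamma$ for a fixed $\gamma>0$, and that $\lambda=O(1)$. Then (17) gives $\tau\sim YP$, which tends to zero, and (16) shows that we have a strict reversal.

Choose $\beta$ so that $Y=1+\gamma$. The failure probability is at most $NQ+O(P)\sim\lambda$. Letting $\gamma\to0$ completes the proof. ∎

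**Remark 2 (Fixed accuracy).** The last construction works for every $t\in[0,1]\setminus\{1/2\}$. Fix $\delta\in(0,1)$, and take $\beta=\beta^{\min}_{\mathcal R}(\delta)$ for the ring of two cliques. Then $\lambda\le\delta/(1-\delta)$. Also $Y\ge2$ for large $N$, because the failure probability at $Y=2$ tends to zero. Hence $\beta^{\min}_{\mathcal I}(\delta)<\beta^{\min}_{\mathcal R}(\delta)$, and the ranking fails at every fixed accuracy for all large even $N$. The margin in this dense example is tiny, since (16) is $N^{-3+o(1)}$. Corollary 1 shows when the margin at fixed degree is substantial.

## VI. Numerical examples

A counterexample can be checked by hand with $N=10$ agents, $15$ links and $\theta=4.8$, so that $\kappa=1/13$. Let $\mathcal R$ consist of two cubic balloons joined by a bridge. Let $\mathcal I$ be a ten-cycle with five chords, two of which share an endpoint. Every nontrivial cut of $\mathcal I$ has at least two edges, so (1) gives
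$$Z_{\mathcal R}\ge1+x^{15/13}+2x^{20/13},\qquad Z_{\mathcal I}\le1+x^{15/13}+1022\,x^2.$$
The irregular network wins whenever $e^{0.24\beta}>511$, and hence for every $\beta\ge26$.

The table evaluates Theorem 3 at several difficulties.

| $\theta/N$ | Order of $\delta^\star_N$ | Degree of the construction |
|---|---|---|
| $0$ to $1/4$ | $(\log N)^{-1/2}$ | $N/2-1$ |
| $1/3$ | $N^{-1/5}$ | $3$ |
| $0.40$ | $N^{-5/4}$ | $3$ |
| $0.44$ | $N^{-56/9}$ | $5$ |
| $0.45$ | $N^{-44}$ | $5$ |
| $[14/31,\,1/2)$ | $0$ | $5$ |

The ratio $0.45$ is the one simulated in [6]. At this ratio, $c_3=25/11$. By Corollary 1, the worst cubic network then needs asymptotically $32\%$ more rationality than the best irregular network with the same number of links.

## VII. Conclusions and future work

Regularity alone does not guarantee better coordination under Log Linear Learning. One misplaced link adds at least about $x^{d-1}(1-x)^2$ to the reference value $\log B$, and the triangles or small cuts of a regular network can add more. For large even $N$ and fixed $t\neq1/2$, we determined the failure probability at which this becomes possible, with its leading constant when $\alpha\ge3/4$. A designer who equalizes degrees should also avoid short cycles and weakly attached groups.

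Our results concern the comparison of every regular network with every irregular one. They do not address whether the single best network is regular. Three extensions remain. For odd $N$, degrees three and five are unavailable, and the phase boundaries have to be recomputed. We located only the upper end of the range of rationalities at which reversals occur, and not the lower end. Finally, we did not treat difficulties that approach $N/2$ as the network grows.
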